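# Poisson and Compound Poisson Approximation of the Last Particle Algorithm with Well-Mixing Markov Moves, Uniformly in the Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract** The last particle algorithm estimates a small probability $p=\mathbb P(\Phi(X)>q)$, or the corresponding quantile, by repeatedly replacing the lowest of $N$ particles. Guyader, Hengartner and Matzner-Løber proved that its levels form a Poisson process on the hazard scale, provided that $\Phi(X)$ has a continuous distribution function and every replacement is an exact conditional draw. We keep the first assumption and treat the algorithm that is actually run, in which a copy of a survivor is moved by an invariant Markov kernel. If the kernels have densities, with mean chi-square divergence at most $\chi^2$ from their targets, the whole sequence of levels below $q$ is within $\chi\sqrt{2\log(1/p)}$ of the Poisson process in total variation, for every $N$. Metropolis kernels create ties. If each kernel is a holding term plus a density uniformly within $\varepsilon$ of 1, the levels are within $C(1+\log(1/p))^{5/2}\sqrt\varepsilon$ of an explicit compound Poisson process, again for every $N$, and the number of iterations is Poisson up to an error of the same order. For uniformly ergodic Metropolis chains with bounded proposal densities, a chain length independent of $N$ therefore preserves the coverage of the idealized confidence intervals to any given accuracy.

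**Keywords** Rare event · Multilevel splitting · Nested sampling · Metropolis-Hastings · Compound Poisson approximation

## 1 Introduction

Suppose that the designer of a watermark detector must certify a false alarm probability near $5\times10^{-11}$, as in the experiment of Guyader, Hengartner and Matzner-Løber [8]. With $N=5000$ particles, their algorithm makes about 120,000 replacements, each produced by a short Markov chain. Their confidence interval assumes that all these replacements are exact draws. Comparing each one with an exact draw and adding up the errors gives nothing unless every chain is accurate to about $10^{-5}$, and the requirement gets stricter as particles are added. We show that the errors do not add up in this way.

Formally, let $X$ have law $\mu$ on $\mathbb R^d$, let $\Phi$ be a score, and put
$$p=\mathbb P(\Phi(X)>q),\qquad t=-\log p,\qquad \Lambda(y)=-\log\mathbb P(\Phi(X)>y).$$
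Crude Monte Carlo needs about $1/p$ draws to estimate $p$. The last particle algorithm keeps $N$ particles, records their lowest score $L_m$, and replaces the corresponding particle by one lying above $L_m$. Theorem 1 of [8] states that, when $\Lambda$ is continuous and the replacements are independent exact conditional draws, $\Lambda(L_1),\Lambda(L_2),\dots$ are the arrival times of a Poisson process of rate $N$. The statistical results of [8] rest on this theorem. Its authors name the passage from perfect mixing to uniform ergodicity as a direction for further work.

The same Poisson structure underlies nested sampling [16] and the method of Huber and Schott [9]. The exact-sampling theory was developed further in [4, 7, 15, 18], and Chopin and Robert [7] stress that their analysis does not cover Markov chain replacements. For such replacements, Cérou and Guyader [6] prove a central limit theorem when a fixed fraction of the particles is removed at each step, and Salomone et al. [14] prove consistency of a sequential Monte Carlo variant. Cérou et al. [5] prove asymptotic normality of the last particle algorithm for Markov trajectories, where a replacement is obtained by resimulating a path. These theorems describe estimators as $N\to\infty$, and do not give the law of the level sequence. That law has been approached by letting the chain length tend to infinity with $N$ fixed [3, 8]. Talbot and Prathaban [17] give a criterion for the particles to remain exactly independent.

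This paper gives total variation approximations of the level sequence that hold uniformly in $N$. We know of no earlier result of this kind. There are three main points.

- For invariant kernels with densities, the distance to the Poisson process is bounded by an average chi-square quantity that does not involve $N$ (Theorem 1).
- For kernels with rejections that satisfy a uniform mixing condition, the levels are close to a compound Poisson process with an explicit intensity. The error is polynomial in $\log(1/p)$ and does not involve $N$ (Theorem 2, our main result).
- Under the same condition, the distance to the original Poisson process is determined up to that error (Corollary 1). It can be close to 1, and yet the number of iterations remains nearly Poisson (Corollary 2).

The idea that averaging over the starting particle reduces the need for long chains appears as a heuristic in [2]. Our proof of Theorem 1 combines it with an elementary version of the Hellinger process method of Kabanov, Liptser and Shiryaev [10]. The proof of Theorem 2 uses Doeblin's splitting, the representation of random labelled structures by conditioned Poisson variables [1], and Kerstan's method [11] as developed by Roos [13]. Its new ingredients are an exact description of the run by random trees and a smoothing estimate for those trees.

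Section 2 states the results. Section 3 checks their assumptions for Metropolis chains, and Sect. 4 discusses the cost. All proofs are in the Appendix.

## 2 Main Results

Throughout, $\Phi(X)$ has a continuous distribution function, $0<p<1$ and $N\ge2$. The hazard score $\tau=\Lambda\circ\Phi$ is then standard exponential under $\mu$. After discarding a $\mu$-null set, $\tau$ and $\Phi$ order points in the same way, and $\{\Phi\le q\}=\{\tau\le t\}$. We therefore index everything by $\tau$, which plays the role of time, and put $\mu_s=\mu(\cdot\mid\tau>s)$.

We write $\|\cdot\|$ for the total mass norm of a signed measure, and $d_{TV}(P,Q)=\frac12\|P-Q\|$. The letter $C$ denotes absolute constants.

### 2.1 Algorithm

Let $P_s(x,dy)$ be a jointly measurable family of Markov kernels, where $P_s$ acts on $\{\tau\ge s\}$ and satisfies $\mu_sP_s=\mu_s$. Reversibility is not required. We study the pseudo-code of [8, Sect. 3.2]:

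- Draw $N$ independent particles from $\mu$.
- For $m=1,2,\dots$, select a particle of lowest score $L_m$, using the smallest index in case of a tie, and put $S_m=\Lambda(L_m)$. Pick $x$ uniformly among the other $N-1$ particles, and replace the selected particle by a draw from $P_{S_m}(x,\cdot)$.

Let $M=\#\{m:S_m\le t\}$. Levels may be repeated, so we record them as the point configuration
$$\Xi=\{(s,j): s\le t\text{ occurs exactly } j\ge1\text{ times among }S_1,S_2,\dots\}$$
in $\mathcal Z=[0,t]\times\{1,2,\dots\}$. If $M=\infty$, $\Xi$ takes a cemetery value.

We write $z=(s,j)$, and $dz$ for Lebesgue measure times counting measure. Let $\Pi_f$ be the law of the Poisson process on $\mathcal Z$ with intensity $f(z)\,dz$, and let $c_0(s,j)=\mathbf 1_{j=1}$. Theorem 1 of [8] says that $\mathcal L(\Xi)=\Pi_{Nc_0}$ when $P_s(x,\cdot)=\mu_s$.

### 2.2 Statistical Results on the Implemented Algorithm

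Let $\kappa_s(x,\cdot)$ be the density of the part of $P_s(x,\cdot)$ that is absolutely continuous with respect to $\mu_s$. Put
$$\chi_s^2=\iint(\kappa_s-1)^2\,d\mu_s\,d\mu_s,\qquad \sigma_s=1-\iint\kappa_s\,d\mu_s\,d\mu_s .$$

**Theorem 1** *For every invariant family of kernels and every $N\ge2$,*
$$d_{TV}\big(\mathcal L(\Xi),\Pi_{Nc_0}\big)^2\le 2\int_0^t(\chi_s^2+N\sigma_s)\,ds .$$
*In particular, if the kernels have densities and $\chi_s\le\chi$ for $s\le t$, the distance is at most $\chi\sqrt{2t}$.*

For example, kernels with densities and $\chi=0.01$ give a distance below $0.07$ at $p=5\times10^{-11}$, however many particles are used.

A Metropolis chain may reject all its proposals. Then $\sigma_s>0$, and the dependence on $N$ returns. To remove it, we must change the approximating process. We use the following assumption, where $\varepsilon>0$.

**Assumption (U)** For all $s\le t$ and all $x$ with $\tau(x)\ge s$,
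$$P_s(x,dy)=r_s(x)\,\delta_x(dy)+\kappa_s(x,y)\,\mu_s(dy),\qquad |\kappa_s(x,y)-1|\le\varepsilon .$$

It implies $r_s\le\varepsilon$, and it requires no regularity in $s$ or $x$. Put
$$R_b(x)=\int_b^{\tau(x)}r_u(x)\,du,\qquad \mathrm{geo}_j(R)=e^{-R}(1-e^{-R})^{j-1},$$
and define
$$c(s,j)=\mathbb E\Big[e^{-s}\,\mathrm{geo}_j(R_0(X))+\int_0^s e^{-(s-b)}(1-r_b(X))\,\mathrm{geo}_j(R_b(X))\,db\ \Big|\ \tau(X)=s\Big].\tag{1}$$

**Theorem 2** *Under (U), let $\eta=(1+t)^{5/2}\sqrt\varepsilon$. For every $N\ge2$,*
$$d_{TV}\big(\mathcal L(\Xi),\Pi_{Nc}\big)\le C\eta .$$

**Remarks**

1. Formula (1) says that a position first reached at time $b$ collects copies as a Yule process until it is removed. We will see that $\sum_j j\,c(s,j)=1$, so levels counted with multiplicity still have rate $N$.
2. If $r\equiv0$, then $c=c_0$. For exact sampling, both theorems reduce to Theorem 1 of [8].

Theorem 2 also tells us when the original Poisson description remains valid.

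**Corollary 1** *Under (U), let $\theta=N\int_0^t\mu_b(r_b\mathbf 1_{\tau\le t})\,db$. Then*
$$\Big|d_{TV}\big(\mathcal L(\Xi),\Pi_{Nc_0}\big)-(1-e^{-\theta})\Big|\le C\eta .$$
*Hence, along any sequence of problems with $\eta\to0$, this distance tends to 0 if and only if $\theta\to0$.*

#### 2.2.1 Estimation of a Tail Probability

The estimator of [8] is $\hat p=(1-1/N)^M$. Its law is barely affected by ties, even when $\theta$ is large.

**Corollary 2** *Under (U), for every $N\ge2$,*
$$d_{TV}\big(\mathcal L(M),\mathrm{Poisson}(-N\log p)\big)\le C\eta .$$
*In particular, any confidence interval for $p$ computed from $M$ has coverage within $C\eta$ of its coverage under exact sampling.*

#### 2.2.2 Estimation of a Large Quantile

When $p$ is given, the unknown $q$ is bracketed by two levels.

**Corollary 3** *Under (U), for every $N\ge2$ and all integers $1\le m_-<m_+$,*
$$\Big|\mathbb P(L_{m_-}\le q<L_{m_+})-\sum_{m=m_-}^{m_+-1}\frac{p^N(-N\log p)^m}{m!}\Big|\le C\eta .$$

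## 3 Practical Implementation

In practice $P_s=K_s^T$, where $T\ge1$ and $K_s$ is a $\mu_s$-invariant kernel of the form
$$K_s(x,dy)=h_s(x)\,\delta_x(dy)+v_s(x,y)\,\mu_s(dy).$$

**Proposition 1** *Let $B\ge1$ and $0<\gamma<1$.*

*(i) Suppose that $v_s\le B$ and $\|K_s^i(x,\cdot)-\mu_s\|\le B\gamma^i$ for all $i\ge1$, $s\le t$ and $\tau(x)\ge s$. Then (U) holds with $r_s=h_s^T$ and $\varepsilon=B^2T\gamma^{T-1}$.*

*(ii) Suppose that $\iint(v_s-1)^2d\mu_sd\mu_s\le B^2$, that $h_s\le\gamma$, and that $K_s$ has norm at most $\gamma$ on the centred functions of $L^2(\mu_s)$. Then $\chi_s\le BT\gamma^{T-1}$ and $\sigma_s=\mu_s(h_s^T)$.*

The pseudo-code of [8] proposes a move from a $\mu$-reversible kernel $K$ and accepts it if it lies above the current level. If $K$ has a density with respect to $\mu$, then $v_s=e^{-s}\,dK/d\mu$ and $h_s(x)=K(x,\{\tau\le s\})$. If moreover $dK/d\mu$ is bounded above, and bounded below by $a_0>0$, then $K_s(x,\cdot)\ge a_0p\,\mu_s$ for $s\le t$. Doeblin's theorem then gives (i), although with a pessimistic $\gamma$.

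**Example** In the watermarking problem of [8], $\Phi(x)=|\langle x,u\rangle|/|x|$ and $d\ge2$. One may take $\mu$ uniform on the unit sphere and propose $(x+W)/|x+W|$, where $W$ is a centred isotropic Gaussian vector. The proposal density is a positive continuous function of the angle between the two points. It is therefore symmetric and bounded above and below, so (i) holds. We do not claim (U) for the Gaussian kernel on the whole of $\mathbb R^d$ used in [8]. Theorem 1 applies to that kernel.

## 4 Complexity

Assume the conditions of Proposition 1(i). To make the errors in Theorem 2 and its corollaries at most $\zeta\le1/2$, it suffices to take
$$T\ge\frac{C}{1-\gamma}\,\log\frac{B\,(1+\log(1/p))}{(1-\gamma)\,\zeta}.$$
This does not depend on $N$. By comparison, coupling each replacement with an exact draw gives the error bound $Nt\varepsilon$, which calls for $T$ of order $\log N$.

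For the original Poisson description, that logarithm is necessary. Fix $p$ and the kernels $K_s$. Let $h_*$ be the essential supremum of $h_b(x)$ under $\mathbf 1_{\tau(x)\le t}\,\mu_b(dx)\,db$, and suppose that $h_*>0$. Then $\theta=Nh_*^{T(1+o(1))}$ as $T\to\infty$. Let $N\to\infty$ with $T\sim\beta\log N$ and $\beta>0$. By Corollary 1, the distance to $\Pi_{Nc_0}$ tends to 1 if $\beta\log(1/h_*)<1$, and to 0 if $\beta\log(1/h_*)>1$. The distance to $\Pi_{Nc}$ tends to 0 in both cases.

## 5 Conclusion and Perspectives

The Poisson theorem of [8] is stable under imperfect mixing, uniformly in the number of particles. For kernels with densities, an average chi-square condition is enough. For kernels with rejections that satisfy (U), the Poisson process must be replaced by the compound Poisson process (1), and the confidence intervals keep their coverage up to $C\eta$.

Three limitations remain. Theorem 2 needs uniform mixing and is informative only when $\eta$ is small. We have not optimized its constant, and we do not claim that its exponents are sharp. Finally, total variation controls coverage probabilities, but it does not transfer the exact formulas of [8] for the mean and variance of $\hat p$.

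## Appendix: Proofs of the Theoretical Results

### Preliminaries

If two probability measures satisfy $P\ge f\cdot Q$ with $f\ge0$, then
$$d_{TV}(P,Q)\le\mathbb E_Q(1-f)_+ .\tag{2}$$
For Poisson processes,
$$d_{TV}(\Pi_f,\Pi_g)\le\int|f-g|,\qquad d_{TV}(\Pi_f,\Pi_g)^2\le\int\frac{(f-g)^2}{g}.\tag{3}$$
The first bound follows by coupling. The second holds because the Hellinger affinity equals $\exp(-\frac12\int(\sqrt f-\sqrt g)^2)$. Here and below $0/0=0$.

Finite signed measures on finite configurations form a commutative Banach algebra under the convolution $*$ induced by superposition. With $D_z=\delta_{\{z\}}-\delta_\emptyset$, we have $\Pi_f=\exp(\int f(z)D_z\,dz)$. Telescoping twice gives
$$\delta_{\{z_1,\dots,z_m\}}-\delta_\emptyset-\sum_{a}D_{z_a}=\sum_{a<a'}\delta_{\{z_1,\dots,z_{a-1}\}}*D_{z_a}*D_{z_{a'}} .\tag{4}$$

For an integrable $\varphi$ on $\mathcal Z^2$, put $|\varphi|_f^2=\iint\varphi(z,z')^2/(f(z)f(z'))\,dz\,dz'$. Then for $u>0$,
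$$\Big\|\Big(\iint\varphi(z,z')\,D_z*D_{z'}\,dz\,dz'\Big)*\Pi_{uf}\Big\|\le\frac{\sqrt2}{u}\,|\varphi|_f .\tag{5}$$
Indeed, suppose $|\varphi|_f<\infty$. By the Mecke formula, the density of this signed measure with respect to $\Pi_{uf}$ is the double compensated Poisson integral of $\varphi/(u^2f\otimes f)$. Its second moment is at most $2|\varphi|_f^2/u^2$ [12, Chaps. 4 and 12].

Finally, we recall Kerstan's argument. Suppose that a signed measure $F$ satisfies $\|F*\Pi_{uf}\|\le\beta/u$ for all $u>0$, where $\beta\le1/(2e)$. Since $\Pi_{nf}=\Pi_{nf/m}^{*m}$, for every $n>0$ we have
$$\|\exp(nF)*\Pi_{nf}-\Pi_{nf}\|\le\sum_{m\ge1}\frac{\|nF*\Pi_{nf/m}\|^m}{m!}\le\sum_{m\ge1}\frac{(m\beta)^m}{m!}\le2e\beta .\tag{6}$$

### Proof of Theorem 1

Record all particle positions until the level exceeds $t$, but do not record the choices of starting particles. Let $\mathbb P$ and $\mathbb P_0$ be the laws of this record under the implemented algorithm and under exact sampling. Let $Y_m$ be the new particle at step $m$. If $S_m\le t$, put
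$$g_m=\frac1{N-1}\sum_x\kappa_{S_m}(x,Y_m),$$
where the sum runs over the $N-1$ survivors. Otherwise put $g_m=1$. Let $Z_m=g_1\cdots g_m$. Under $\mathbb P_0$ this sequence is eventually constant, and $\mathbb P\ge Z_\infty\cdot\mathbb P_0$. With $f(z)=(1-z)_+^2$, inequality (2) gives
$$d_{TV}(\mathbb P,\mathbb P_0)^2\le\mathbb E_0f(Z_\infty).$$

For $z,g\ge0$,
$$f(zg)\le f(z)+2z(1-z)_+(1-g)+(g-1)^2 .$$
For $z\le1$ this holds because $f'$ is 2-Lipschitz. For $z>1$ it holds because $(1-zg)_+\le(1-g)_+$. Moreover $0\le 2z(1-z)_+\le\frac12$, and the conditional mean of $g_m$ given the past is at most 1. Summing over $m$ and using Fatou's lemma, we get
$$\mathbb E_0f(Z_\infty)\le\sum_m\mathbb E_0\big[\tfrac12(1-g_m)+(g_m-1)^2\big].$$

Under $\mathbb P_0$, given $S_m=s\le t$, the survivors and $Y_m$ are independent with law $\mu_s$. Hence $\mathbb E_0[1-g_m\mid S_m=s]=\sigma_s$. By invariance, $\bar\kappa_s(y)=\int\kappa_s(x,y)\mu_s(dx)\le1$ almost everywhere. Conditioning also on $Y_m$ gives
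$$\mathbb E_0[(g_m-1)^2\mid S_m=s]\le\frac{\chi_s^2}{N-1}+\int(1-\bar\kappa_s)^2d\mu_s\le\frac{\chi_s^2}{N-1}+\sigma_s .$$
By [8, Theorem 1], the $S_m$ have intensity $N$ under $\mathbb P_0$. The sum is therefore at most $\int_0^t(\frac N{N-1}\chi_s^2+\frac32N\sigma_s)\,ds$. As $\Xi$ is a function of the record, the theorem follows. □

### Proof of Theorem 2

We may assume that $\eta$ is smaller than a suitable absolute constant, since otherwise the statement is trivial. We make the same assumption in the proofs of the corollaries. Put $n=N-1$.

**Step 1: moments of $c$.** The law $\mathrm{geo}(R)$ has mean $e^R$ and second factorial moment $2e^R(e^R-1)\le2Re^{2R}$. The derivative of $b\mapsto e^{b-s+R_b}$ is $(1-r_b)e^{b-s+R_b}$. Also $R_b\le\varepsilon(s-b)$ when $\tau=s$, and $\varepsilon\le1/4$. Substituting in (1) gives
$$\sum_jj\,c(s,j)=1,\qquad\sum_jj(j-1)c(s,j)\le2\varepsilon se^{-s/2}+\int_0^\infty2\varepsilon ue^{-u/2}du\le10\varepsilon .\tag{7}$$
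In particular $0\le1-c(s,1)\le10\varepsilon$ and $\int|c-c_0|\le15\varepsilon t$.

**Step 2: links, classes and trees.** Put $Q_s(x,\cdot)=P_s(x,\cdot)-(1-\varepsilon)\mu_s$. This nonnegative kernel has mass $\varepsilon$. It consists of the atom $r_s(x)\delta_x$ and a density bounded by $2\varepsilon$, and it satisfies $\mu_sQ_s=\varepsilon\mu_s$.

Call the $N$ particle indices *slots*, and a replacement a *renewal* of its slot. We realize a renewal at time $b\le t$ as follows. With probability $1-\varepsilon$ it is *free*, and the new particle is drawn from $\mu_b$. Otherwise the slot is *linked* to a parent slot, chosen uniformly among the other $n$. The new particle is then drawn from $Q_b(x,\cdot)/\varepsilon$, where $x$ is the parent's current particle. It is a *copy* if it comes from the atom.

A particle that is not a copy founds a *class*, which consists of this particle, its copies, their copies, and so on. Almost surely, distinct classes have distinct scores. A class with score $s\le t$ and $j$ members *dies* at time $s$ and contributes the point $(s,j)$ to $\Xi$.

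The links form a multigraph on the slots. Suppose that it is a forest, a double edge counting as a cycle. Slots renewed at the same time belong to one class, so they are already connected. No link made at that time can join two of them, and the order in which ties are processed is irrelevant.

A *history* of $k$ slots lists their particles and links up to time $t$. On histories whose links form a tree on $\{1,\dots,k\}$, let $W_k$ be the measure obtained by composing, in time order,

- $\mu(dy)$ for each initial particle,
- $(1-\varepsilon)\mu_b(dy)$ for each free renewal at time $b$,
- $Q_b(x,dy)$ for each linked renewal at time $b$ whose parent holds $x$.

The measure $W_k$ does not depend on $N$. The law of the run, restricted to forests with given components $I_1,\dots,I_m$, is
$$\bigotimes_{i=1}^m n^{1-|I_i|}\,W_{|I_i|}.\tag{8}$$
Let $\Gamma_k$ be the measure $e^{-k\varepsilon t}W_k/k!$ with the slot labels forgotten, and let $\Gamma=\sum_{k\ge1}\Gamma_k$. For a tree history $\omega$, let $\xi(\omega)$ be the configuration in $\mathcal Z$ given by its dead classes.

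**Lemma 1** *We have*
$$\sum_kk\|\Gamma_k\|=1,\qquad\|\Gamma\|=1-\varepsilon t,\qquad\sum_{k\ge2}k^2\|\Gamma_k\|\le8\varepsilon t,$$
*and $\xi$ has intensity $c$ under $\Gamma$.*

*Proof* An *ideal slot* is a path with $x_0\sim\mu$ and $x_{i+1}\sim\mu_{\tau(x_i)}$, stopped when its score exceeds $t$. Let $\mathsf I$ be its law. Its renewal times form a Poisson process of rate 1, and the particle it holds at time $b$ has law $\mu_b$. Since $\mu_bQ_b=\varepsilon\mu_b$, there is a Markov kernel $Q_b^*$ with
$$\varepsilon\,\mu_b(dy)Q_b^*(y,dx)=\mu_b(dx)Q_b(x,dy).$$

Grow a random tree from an ideal root slot by applying two operations to every slot.

(a) Consider each renewal $(b,y)$ of the slot, except the one through which it may have been attached as a child. Independently, declare it linked with probability $\varepsilon$. In that case draw $x\sim Q_b^*(y,\cdot)$, and attach as parent a new ideal slot conditioned to hold $x$ at time $b$.

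(b) At each time $b$ of a Poisson process of rate $\varepsilon$ on $[0,t]$, draw $y\sim Q_b(x,\cdot)/\varepsilon$, where $x$ is the slot's current particle. Attach as child a new ideal slot under its Palm law, given a renewal at $b$ with new particle $y$.

The root produces a Poisson$(2\varepsilon t)$ number of new slots. Consider any other slot, given the data of its attachment. Its renewals eligible for (a) form a rate 1 Poisson process on a subset of $[0,t]$, with at most one extra point. It therefore produces at most $2\varepsilon t+\varepsilon\le\frac12$ new slots on average. The tree is thus almost surely finite, and its size $J$ satisfies $\mathbb E(J-1)\le4\varepsilon t$.

We compute its law one attachment at a time. In (a), write $\omega'$ for the parent's path and $\omega'_b$ for the particle it holds at time $b$. The joint measure of $(y,\omega')$ is
$$\int_x\varepsilon\,\mu_b(dy)Q_b^*(y,dx)\,\mathsf I(d\omega'\mid\omega_b'=x)=\mathsf I(d\omega')\,Q_b(\omega_b',dy).$$
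In (b), the Campbell formula identifies $db\,\mu_b(dy)$ times the Palm law with $\mathsf I$ summed over a distinguished renewal. Our construction uses $db\,Q_b(x,dy)$ in place of $db\,\mu_b(dy)$.

So each link, from whichever end it is reached, adds one ideal path and replaces the child's factor $\mu_b(dy)$ by $Q_b(x,dy)$. Each free renewal contributes $1-\varepsilon$, and each slot contributes $e^{-\varepsilon t}$ through the Poisson process in (b). A rooted tree has $(k-1)!$ labellings with root 1. On $\{J=k\}$, the random tree therefore has law $e^{-k\varepsilon t}W_k/(k-1)!$, which is $k\Gamma_k$ with a uniformly chosen root.

It follows that $\sum_kk\|\Gamma_k\|=1$ and
$$\sum_{k\ge2}k^2\|\Gamma_k\|=\mathbb E[J\mathbf 1_{J\ge2}]\le2\,\mathbb E(J-1)\le8\varepsilon t .$$
A tree with $k$ slots has $k-1$ links, so $\sum_k(k-1)\|\Gamma_k\|$ is the mean number of linked renewals of the root. This mean is $\varepsilon t$, which gives $\|\Gamma\|$.

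Likewise, the intensity of $\xi$ under $\Gamma$ is that of the classes founded in the root slot. A root renewal $(b,y)$ is a copy with probability $\varepsilon Q_b^*(y,\{y\})=r_b(y)$. The root thus founds one class at time 0, with position of law $\mu$, and further classes with intensity $(1-r_b(y))\,\mu_b(dy)\,db$. By (b), each member of a class at $y$ acquires copies at rate $r_u(y)$ at time $u$. This is a Yule process, and its size at time $\tau(y)$ has law $\mathrm{geo}(R_b(y))$. Since $\mu_b(\tau\in ds)=e^{-(s-b)}ds$ for $s>b$, we obtain (1). □

**Step 3: removing the constraint on the number of slots.** Define
$$F=\sum_{k\ge2}\int\Big(\delta_{\xi(\omega)}-\delta_\emptyset-\sum_{z\in\xi(\omega)}D_z\Big)\Gamma_k(d\omega),\qquad c'=nc+(1-\varepsilon)c_0 .$$

**Lemma 2** *The measure $\exp(nF)*\Pi_{c'}$ is a probability measure, and its distance from $\mathcal L(\Xi)$ is at most $C(t\sqrt\varepsilon+1/N)$.*

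*Proof* Write $\pi_\lambda$ for the Poisson$(\lambda)$ mass function, extended by zero to negative integers. Sum (8) over the partitions of $\{1,\dots,N\}$. On the forest event, the unordered collection of trees has law
$$N!\,n^{-N}e^{N\varepsilon t}\sum_m\frac{(n\Gamma)^{\otimes m}}{m!},\quad\text{restricted to total size }N .$$
Since $\|\Gamma\|=1-\varepsilon t$, this is $e^{\varepsilon t}/\pi_n(N)$ times the law of a Poisson process of intensity $n\Gamma$, restricted to total size $N$.

In that Poisson process, the number of one-slot trees has mean $\lambda=n\|\Gamma_1\|=ne^{-2\varepsilon t}\ge N/4$. The levels of each such tree form a Poisson process of rate $1-\varepsilon$. Let $V$ be the total size of the other trees. By Lemma 1,
$$\mathbb E(N-V)=\lambda+1,\qquad\operatorname{Var}V\le8n\varepsilon t .$$

Let $\mathbb Q$ be the law obtained by drawing the trees with at least two slots from this Poisson process, and then adding $(N-V)_+$ independent one-slot trees. We have shown that the law of the components of the run is at least $(\pi_\lambda(N-V)/\pi_n(N))\cdot\mathbb Q$.

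Since $\pi_n=\pi_\lambda*\pi_{n-\lambda}$, we have $\pi_n(N)\le\max\pi_\lambda$. For every integer $m$,
$$1-\frac{\pi_\lambda(m)}{\max\pi_\lambda}\le\frac{(|m-\lambda|+1)^2}{\lambda}.$$
For $m<0$ the right side exceeds 1. For $m\ge0$, the ratio $\pi_\lambda(m)/\pi_\lambda(\lfloor\lambda\rfloor)$ is a product of at most $|m-\lambda|+1$ factors in $[0,1]$, each at least $1-|m-\lambda|/\lambda$. By (2), the run is therefore within $(2\operatorname{Var}V+8)/\lambda\le C(\varepsilon t+1/N)$ of $\mathbb Q$.

Under $\mathbb Q$, given the larger trees, the one-slot trees produce a Poisson process of rate $(1-\varepsilon)(N-V)_+$. By (3), replacing this rate by $(1-\varepsilon)(\lambda+1)$ costs at most
$$\sqrt{t/(\lambda+1)}\ \mathbb E|V-\mathbb EV|\le Ct\sqrt\varepsilon .$$
The resulting configuration has law
$$\Pi_{(1-\varepsilon)(\lambda+1)c_0}*\exp\Big(n\sum_{k\ge2}\int(\delta_\xi-\delta_\emptyset)\,d\Gamma_k\Big).$$
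By Lemma 1, $\xi$ has intensity $nc-(1-\varepsilon)\lambda c_0$ under $n\sum_{k\ge2}\Gamma_k$. This law therefore equals $\exp(nF)*\Pi_{c'}$. □

**Step 4: the smoothing estimate.** The difficulty in the next lemma is that $c(s,j)$ has no lower bound when $j\ge2$.

**Lemma 3** *For all $u>0$, $\|F*\Pi_{uc}\|\le C\eta/u$.*

*Proof* *A reference process.* Fix $k\ge2$, and put $\alpha=1/(2+t)$ and $\rho=1/(1-\alpha)\in[1,2]$. Consider the following Markov jump process on $k$ slots, started from $k$ singleton classes. Each class dies at rate $\rho$, and its slots are then renewed independently. A renewal is free with probability $1-\alpha$, in which case it founds a new class. Otherwise the slot links to one of the other $k-1$ slots, chosen uniformly. It then joins that slot's class or founds a new one, each with probability $\frac12$. If the chosen slot belongs to the dying class, it always founds a new one.

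Let $\bar{\mathbb P}$ be the law of this process, and let $\mathcal T$ be the event that the links made by time $t$ form a tree on the $k$ slots. To a class whose members are born at times $b_1\le\dots\le b_j$ and which dies at $s\le t$, assign the weight
$$w=\mathbb E\Big[\prod_{i=2}^j\frac{r_{b_i}(X)}{\varepsilon}\ \Big|\ \tau(X)=s\Big]\in[0,1].$$

Forget the positions in a tree history, keeping the times, links and classes. Let $\ell\le kt$ be the total lifetime of the classes within $[0,t]$. Let $\nu$ be the number of class deaths and $\nu'$ the number of free renewals. There are $\nu'+k-1$ renewals. This is at most $\nu$ plus the number of copies, so $\nu'\le\nu$.

In $W_k$, bound $1-\varepsilon$ by 1 and the density part of $Q_b$ by $2\varepsilon$. For classes alive at time $t$, bound $r_b$ by $\varepsilon$. The positions can then be integrated class by class. For a fixed combinatorial pattern, the density of the death times is at most $(2\varepsilon)^{k-1}e^{-\ell}\prod w$, the product running over the dead classes. Under $\bar{\mathbb P}$, the corresponding density is
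$$\rho^{\nu}e^{-\rho\ell}(1-\alpha)^{\nu'}\Big(\frac{\alpha}{2(k-1)}\Big)^{k-1}\ge e^{-\ell-k}\Big(\frac{\alpha}{2(k-1)}\Big)^{k-1}.$$
Since $(k-1)^{k-1}/k!\le e^k$, the measure $e^{-k\varepsilon t}W_k/k!$ with positions forgotten has a density with respect to $\bar{\mathbb P}$ that is at most
$$A_k\,\mathbf 1_{\mathcal T}\prod w,\qquad A_k=(C\varepsilon(1+t))^{k-1}.\tag{9}$$

*Reduction to pairs of classes.* Number the classes in order of death. Let $z_a=(s_a,j_a)$ and $w_a$ be the point and weight of class $a$, and put $s_0=0$. Let $\mathcal H_a$ be the history up to and including time $s_a$. Define a random density on $\mathcal Z^2$ by
$$\psi_a(z,z')\,dz\,dz'=\bar{\mathbb E}\Big[\mathbf 1_{\mathcal T}\sum_{a'>a}w_aw_{a'}\mathbf 1\{z_a\in dz,\ z_{a'}\in dz'\}\ \Big|\ \mathcal H_{a-1}\Big].$$
The total death rate is at most $2k$, so $\psi_a\le4k^2$. Also $\psi_a=0$ unless $s_{a-1}\le t$.

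Apply (4) to the points in order of death, and condition the terms with first index $a$ on $\mathcal H_{a-1}$. The resulting series converges absolutely by (9). The factor $\delta_{\{z_1,\dots,z_{a-1}\}}$ is $\mathcal H_{a-1}$-measurable and has norm 1. Hence (5) and (9) give
$$\|F*\Pi_{uc}\|\le\frac{\sqrt2}{u}\sum_{k\ge2}A_k\sum_{a\ge1}\bar{\mathbb E}\,|\psi_a|_c ,\tag{10}$$
where $\bar{\mathbb E}$ and $\psi_a$ depend on $k$.

*Coincidences of times.* The slots of a class are connected by its copy links, and different classes use different copy links. This has two consequences on $\mathcal T$.

First, two members of one class cannot be born at the same time. Their slots would also be connected through the class dying at that time.

Second, the lists of positive birth and death times of two classes $a<a'$ have at most one common element. If they had two, the earlier would be a common birth time. It gives a nonempty path from a slot of $a$ to a slot of $a'$, through the class dying then. The later one gives another such path through a different class, or, if it equals $s_a$, a slot common to $a$ and $a'$. Together with paths inside $a$ and $a'$, this produces a cycle.

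There are thus three cases for a pair $a<a'$:

1. there is no common time;
2. $s_a$ is a birth time of $a'$;
3. the two classes share a birth time $s_m$ with $1\le m<a$.

Write $\psi_a=\sum_{m=0}^{a-1}\psi_{a,m}$, where $\psi_{a,0}$ collects cases 1 and 2, and $\psi_{a,m}$ for $m\ge1$ collects case 3 with common time $s_m$.

*The intensity of a pair.* For $z=(s,j)$, define a measure on birth lists $0\le b_1<\dots<b_j<s$ by
$$g_z(db)=(j-1)!\,e^{-(s-b_1)}\,w\ \big(\delta_0(db_1)+db_1\big)\,db_2\cdots db_j .$$
Let $G(z)$ be its mass. For $\beta>0$, define $G(z;\beta)\,d\beta=\int\sum_i\mathbf 1\{b_i\in d\beta\}\,g_z(db)$.

Integrating $(j-1)!\prod_{i\ge2}r_{b_i}(X)$ over $b_2,\dots,b_j$ gives $R_{b_1}(X)^{j-1}$. For $R\le\varepsilon t$,
$$(1-\varepsilon)\,\mathrm{geo}_j(R)\ge(1-\varepsilon)e^{-jR}R^{j-1}\ge2^{-j}R^{j-1}.$$
Comparison with (1) yields
$$G(z)\le2^j\varepsilon^{1-j}c(z),\qquad\int G(z;\beta)\,d\beta\le j\,G(z).\tag{11}$$

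Now follow two tagged classes forward in the reference process. The following bounds hold in every state.

- Classes are founded at mean rate at most $2k$, and there are $k$ of them at time 0.
- A given class of size $i$ gains a member at rate at most $(k-1)\rho\cdot\alpha i/(2(k-1))\le i$.
- A given class dies at rate $\rho\le2$.

These three bounds are at least 1, and one jump founds at most $k$ classes. So the mean rate at which two such events occur in the same jump, one for each tagged class, is at most the product of their bounds. Moreover, one given living class survives an interval of length $h$ with probability $e^{-\rho h}\le e^{-h}$, and two survive with probability $e^{-2\rho h}\le e^{-2h}$, whatever the state at its start.

Apply the Markov property at the successive birth and death times. The intensity of pairs of classes, weighted by $\mathbf 1_{\mathcal T}ww'$, is at most $16k^2\,g_z(db)\,g_{z'}(db')\,dz\,dz'$, where a time common to both lists is integrated only once. In the three cases above, this gives, with $z=(s,j)$ and $z'=(s',j')$,
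$$\sum_a\bar{\mathbb E}\,\psi_{a,0}(z,z')\le16k^2\,G(z)\big(G(z')+G(z';s)\big),\tag{12}$$
$$\sum_{1\le m<a}\bar{\mathbb E}\big[\psi_{a,m}(z,z')\mathbf 1\{s_m\in d\beta\}\big]\le16k^2\,G(z;\beta)\,G(z';\beta)\,d\beta .\tag{13}$$
The left sides vanish unless $(j-1)+(j'-1)\le k-1$, because there are only $k-1$ links. By (11), they also vanish almost everywhere on $\{c(z)c(z')=0\}$.

*Summation.* For $0<\beta\le t$, put
$$U(\beta)=\int_{\mathcal Z}\frac{\varepsilon^{j-1}G(z;\beta)}{4^j\,c(z)}\,dz .$$
By (11), $\varepsilon^{j-1}G(z)/(4^jc(z))\le2^{-j}$ and $\int_0^tU\le t\sum_jj2^{-j}=2t$. Let $B_k=64k^4\,4^{k+1}\varepsilon^{1-k}$. Using $\psi_{a,m}^2\le4k^2\psi_{a,m}$ in (12) and (13), we obtain
$$\sum_a\bar{\mathbb E}|\psi_{a,0}|_c^2\le B_k(t^2+2t),\qquad\sum_{1\le m<a}\bar{\mathbb E}\big[|\psi_{a,m}|_c^2\,\mathbf 1\{s_m\in d\beta\}\big]\le B_k\,U(\beta)^2\,d\beta .$$

Given $\mathcal H_m$, the mean number of indices $a>m$ with $s_{a-1}\le t$ is at most $1+2kt$. The Cauchy–Schwarz inequality therefore gives
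$$\sum_a\bar{\mathbb E}|\psi_{a,0}|_c\le\big(B_k(t^2+2t)(1+2kt)\big)^{1/2}.$$
The function $U$ need not be square integrable, so for the remaining terms we use $U(s_m)$ as a weight:
$$\begin{aligned}
\sum_{1\le m<a}\bar{\mathbb E}|\psi_{a,m}|_c&\le\Big(\sum_{1\le m<a}\bar{\mathbb E}\frac{|\psi_{a,m}|_c^2}{U(s_m)}\Big)^{1/2}\Big(\bar{\mathbb E}\sum_{1\le m<a}U(s_m)\mathbf 1_{s_{a-1}\le t}\Big)^{1/2}\\
&\le(2tB_k)^{1/2}\big((1+2kt)\cdot2k\cdot2t\big)^{1/2}.
\end{aligned}$$
Terms with $s_m>t$ or $U(s_m)=0$ vanish almost surely and are omitted here. Altogether,
$$\sum_a\bar{\mathbb E}|\psi_a|_c\le(C/\sqrt\varepsilon)^{k-1}(1+t)^{3/2}.$$
Inserting this in (10),
$$\|F*\Pi_{uc}\|\le\frac{\sqrt2\,(1+t)^{3/2}}{u}\sum_{k\ge2}\big(C\sqrt\varepsilon\,(1+t)\big)^{k-1}\le\frac{C\eta}{u}.\qquad\square$$

**Step 5: conclusion.** Lemma 3 and (6) show that $\exp(nF)*\Pi_{nc}$ is within $C\eta$ of $\Pi_{nc}$. Convolving both with $\Pi_{(1-\varepsilon)c_0}$ shows that $\exp(nF)*\Pi_{c'}$ is within $C\eta$ of $\Pi_{c'}$. By (3) and Step 1,
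$$d_{TV}(\Pi_{c'},\Pi_{Nc})\le\int|c-(1-\varepsilon)c_0|\le16\varepsilon t .$$
With Lemma 2, we get $d_{TV}(\mathcal L(\Xi),\Pi_{Nc})\le C(\eta+1/N)$. This proves the theorem when $N\ge\varepsilon^{-1/2}$.

Suppose now that $N<\varepsilon^{-1/2}$. The law of the run is at least $(1-\varepsilon)^M\cdot\mathbb P_0$, so (2) gives $d_{TV}(\mathcal L(\Xi),\Pi_{Nc_0})\le N\varepsilon t$. By (3) and Step 1, $d_{TV}(\Pi_{Nc_0},\Pi_{Nc})\le15N\varepsilon t$. The sum is at most $16t\sqrt\varepsilon\le16\eta$. □

### Proof of Corollary 1

By (1) and (7),
$$\sum_j(j-1)c(s,j)=\mathbb E\Big[\int_0^se^{-(s-b)}r_b(X)\,db\ \Big|\ \tau(X)=s\Big],$$
so $\theta=N\int(j-1)c(z)\,dz$. Let $\theta'=N\int\mathbf 1_{j\ge2}\,c(z)\,dz$. Under $\mathrm{geo}(R)$, the probability of $\{j\ge2\}$ is $e^{-R}$ times the mean of $j-1$. Hence $(1-\varepsilon t)\theta\le\theta'\le\theta$, and $|e^{-\theta'}-e^{-\theta}|\le C\varepsilon t$.

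Under $\Pi_{Nc}$, there is no tie with probability $e^{-\theta'}$, and the conditional law given no tie is $\Pi_{Ncc_0}$. Under $\Pi_{Nc_0}$ there are no ties. Therefore
$$0\le d_{TV}(\Pi_{Nc},\Pi_{Nc_0})-(1-e^{-\theta'})\le e^{-\theta'}d_{TV}(\Pi_{Ncc_0},\Pi_{Nc_0}).$$
The quantity $1-c(s,1)=\sum_{j\ge2}j\,c(s,j)$ is at most $10\varepsilon$, and also at most $2\sum_j(j-1)c(s,j)$. By (3), the right side is at most $e^{-\theta'}\sqrt{20\varepsilon\theta}\le C\sqrt\varepsilon$. Theorem 2 completes the proof. □

### Proof of Corollaries 2 and 3

Work with measures on the integers. Put $D=\delta_1-\delta_0$ and $\bar c_j=\int_0^tc(s,j)\,ds$. By (7), the sum of the multiplicities under $\Pi_{Nc}$ has law $\exp(NF_0)*\pi_{Nt}$, where
$$F_0=\sum_j\bar c_j(\delta_j-\delta_0-jD).$$
By (4), $\delta_j-\delta_0-jD$ is a sum of $j(j-1)/2$ translates of $D*D$. On a one-point space, (5) reads $\|D*D*\pi_v\|\le\sqrt2/v$. With (7), this gives $\|F_0*\pi_{ut}\|\le5\sqrt2\,\varepsilon/u$ for all $u>0$. By (6), the law above is within $C\varepsilon$ of $\pi_{Nt}$, and Theorem 2 gives Corollary 2.

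Corollary 3 follows because $\{L_{m_-}\le q<L_{m_+}\}=\{m_-\le M<m_+\}$. □

### Proof of Proposition 1

Fix $s$. Let $H$ be multiplication by $h_s$, and let $E$ be the kernel $E(x,\cdot)=\mu_s$. The singular part of $K_s^T$ is $H^T$, and invariance gives $(K_s-E)^i=K_s^i-E$ for $i\ge1$. Hence $\kappa_s-1$ is the density of
$$(K_s-E)^T-H^T=\sum_{i=0}^{T-1}(K_s-E)^i\,(K_s-H-E)\,H^{T-1-i}.$$
The middle factor has density $v_s-1$.

In case (i), $\mu_s$ has no atoms, so $h_s(x)^i\le B\gamma^i$ for all $i$. Thus $h_s\le\gamma$. Each of the $T$ terms then has a density bounded in absolute value by $B\gamma^i\cdot B\cdot\gamma^{T-1-i}$.

In case (ii), each term has Hilbert–Schmidt norm at most $\gamma^i\cdot B\cdot\gamma^{T-1-i}$ on $L^2(\mu_s)$. Summing over $i$ proves both statements. □
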